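# When generative a contrario models overlap: a convexity theorem and a sharp complexity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generative *a contrario* model is a distribution of maximal entropy under which each event detected in an image has probability at least $\eta$. When the pixels are required to be independent, it is defined by a non-convex problem. We study this problem for regions that overlap arbitrarily. The main tool is a sharp convexity theorem: the parameters $q_i$ for which a sum of independent Bernoulli variables reaches a given threshold with probability at least $\eta$ form a convex set in the coordinates $q_i^{s}$, where $s=(1-\eta)^{-1/2}$. For binary images with background density $p$, and regions that are arbitrary sets of pixels, we deduce an explicit critical value $p_c(\eta)$. If $p\ge p_c(\eta)$, the model is unique, is characterized by logistic equations, and can be computed to any accuracy in polynomial time. If $p<p_c(\eta)$, it need not be unique, and its relative entropy is NP-hard to approximate within some constant factor. For crossing line segments, and for several detectors used together, we prove uniqueness under an explicit smallness condition on $\eta$ suited to enriched noise models. We also show that uniqueness can fail for two crossing segments when $\eta=1/2$.

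**Keywords:** a contrario detection, maximum entropy, overlapping regions, Poisson binomial distribution, hidden convexity, computational threshold.

## 1 Introduction

In the *a contrario* approach [7], a region of an image is detected when it contains more pixels with a given feature than a noise model can account for. Let $K_j$ be the number of such pixels in a region $R_j$, and let $k_j$ be its observed value. The region is $\varepsilon$-meaningful against a model $P$ when $N_{tests}\,\mathbb P_P[K_j\ge k_j]<\varepsilon$. Usually $P$ is the model $U$ with independent and identically distributed pixels.

Desolneux [5] proposed to reverse this procedure and to build a model from the detections. For the Line Segment Detector (LSD) of [10], and for independent pixels, her construction amounts to the problem

$$\text{minimize } D(P\|U) \text{ over product laws } P \text{ such that } \mathbb P_P[K_j\ge k_j]\ge\eta \text{ for } 1\le j\le m, \tag{1}$$

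where $D$ is the Kullback-Leibler divergence. The level $\eta=\varepsilon/N_{tests}$ gives the enriched noise model $P_0$, against which none of the regions is meaningful. The level $\eta=1/2$ gives the generative model $Q_0$, which reproduces each detection at least half of the time.

In [5] the rectangles are assumed to be disjoint, and $P_0$ and $Q_0$ are shown to be local optima. That paper ends by asking whether they are global optima, how several detectors can be combined, and what happens when regions are not disjoint. The last question is posed there for identically distributed points, where the constraints are linear in the common density. When each pixel has its own law, the constraints are polynomial and non-convex, and overlaps couple them. It is then unclear whether (1) defines a single model, and whether such a model can be found.

We prove three results.

1. For independent Bernoulli variables $Y_i$ with parameters $q_i$, the constraint $\mathbb P[\sum_i Y_i\ge k]\ge\eta$ is convex in the coordinates $q_i^s$, where $s=(1-\eta)^{-1/2}$. This exponent is optimal, and it depends neither on $k$ nor on the number of variables (Theorem 1).

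2. For binary images with background density $p$, put
$$\tau=1-\sqrt{1-\eta},\qquad p_c(\eta)=\frac{\tau}{\tau+(1-\tau)e^{1/\tau}}. \tag{2}$$
If $p\ge p_c(\eta)$, then for every family of regions Problem (1) has a unique solution and can be solved to any accuracy in polynomial time (Theorem 2). If $p<p_c(\eta)$, approximating its value for general families of regions is NP-hard (Theorem 3).

3. When different regions test different features, as crossing segments do, the solution is still unique if $\eta$ is below an explicit bound (Theorem 4). At $\eta=1/2$, two crossing segments can give several solutions (Proposition 3).

The dependence of a Poisson binomial tail on its parameters has been studied since Hoeffding [14], who found its extrema for a fixed mean. Gleser [8], Pledger and Proschan [15], and Boland and Proschan [1] proved Schur-convexity or Schur-concavity in various ranges and coordinates. Derman, Lieberman and Ross [4] studied when a budget should be split equally among the components of one $k$-out-of-$n$ system. These results use the symmetry of a single sum, which is lost when several sums share variables. Convexity, on the other hand, is preserved by intersection.

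Related second-order estimates appear in the work of Hillion and Johnson [13] on point probabilities, and in that of Cesari and Colomboni [2] on Bernoulli variables conditioned on their sum. The later maximum entropy image models of [6] and [3] impose constraints that are linear in the law, so the present difficulty does not arise there.

Section 2 proves the convexity theorem. Section 3 treats binary images, and Section 4 treats line segments and combined detectors. Section 5 discusses the scope of the results. A lemma on power series is proved in the Appendix.

## 2 The tail of a sum of Bernoulli variables

### 2.1 Framework and notations

Fix integers $1\le k\le n$. For $q\in[0,1]^n$, let $Y_1,\dots,Y_n$ be independent Bernoulli variables with parameters $q_i$. We write

$$K=\sum_i Y_i,\quad K^i=K-Y_i,\quad f_m=\mathbb P[K=m],\quad C(q)=\mathbb P[K\ge k],\quad w_i=q_i(1-q_i).$$

By Newton's inequalities, the sequence $(f_m)$ is log-concave, and its support is an interval.

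The partial derivatives of $C$ are denoted by $C_i$ and $C_{ij}$. We have $C_i=\mathbb P[K^i=k-1]$, which is positive on $(0,1)^n$, and $C_{ii}=0$. We will use two identities:

$$(q_i-q_j)C_{ij}=C_j-C_i,\qquad \sum_j w_jC_{ij}=\Big(k-1-\sum_{j\ne i}q_j\Big)C_i. \tag{3}$$

The first holds because $C$ is symmetric and affine in each variable. The second is the formula $\sum_j w_j\,\partial_j\mathbb E[\phi]=\mathrm{Cov}(K,\phi)$, applied to $\phi=\mathbb 1_{K^i=k-1}$.

At a point $q\in(0,1)^n$, we define

$$T=\Big\{v\in\mathbb R^n;\ \sum_i C_iv_i=0\Big\},\qquad \mathcal B(v,v')=\sum_{i,j}C_{ij}v_iv'_j,\qquad \langle v,v'\rangle=\sum_i\frac{C_i}{q_i}v_iv'_i.$$

Thus $T$ is the tangent space to the level set of $C$, and $\mathcal B$ measures the curvature of this level set.

### 2.2 Curvatures of the level sets

The form $\mathcal B$ can be diagonalized explicitly on $T$. The answer resembles the secular equation for rank-one perturbations of diagonal matrices [9].

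**Proposition 1.** *Let $n\ge2$, and let $q\in(0,1)^n$ have distinct coordinates. The equation*

$$\sum_{i=1}^n\frac{w_iC_i}{q_i-y}=0 \tag{4}$$

*has exactly one root $y$ between any two consecutive values of the $q_i$. For each of these $n-1$ roots, put*

$$v_i=\frac{w_i}{q_i-y},\qquad A=k-\sum_{i=1}^n\frac{q_i(1-y)}{q_i-y}.$$

*The resulting vectors $v$ form a basis of $T$, and each of them satisfies*

$$\forall v'\in T,\qquad \mathcal B(v,v')=\Big(\frac{A}{1-y}-1\Big)\langle v,v'\rangle.$$

*Proof.* Between consecutive poles, the left side of (4) increases from $-\infty$ to $+\infty$. This gives the roots $y_1,\dots,y_{n-1}$, and (4) says that $v\in T$. A nonzero rational function $X\mapsto\sum_l c_l/(X-y_l)$ has at most $n-2$ zeros, so the vectors are linearly independent.

Now $(q_i-y)v_j=w_j+(q_i-q_j)v_j$ and $q_j+v_j=q_j(1-y)/(q_j-y)$. Using (3) and $v\in T$, we obtain

$$(q_i-y)\sum_jC_{ij}v_j=\Big(k-1+q_i-\sum_jq_j\Big)C_i+\sum_j(C_j-C_i)v_j=(A-1+q_i)C_i.$$

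Therefore

$$\sum_jC_{ij}v_j=C_i+(A-1+y)\frac{C_i}{q_i-y},\qquad\text{whereas}\qquad \frac{C_iv_i}{q_i}=-C_i+(1-y)\frac{C_i}{q_i-y}.$$

Multiplying by $v'_i$ and summing over $i$ gives the result. □

**Proposition 2.** *For every $q\in(0,1)^n$ and every $v\in T$,*

$$\mathcal B(v,v)\le\Big(\frac1{\sqrt{1-C(q)}}-1\Big)\langle v,v\rangle.$$

*Proof.* We may assume that $n\ge2$ and, by continuity, that the $q_i$ are distinct. Fix a root $y$ of (4), and put $z=y/(1-y)$. By Proposition 1, it is enough to prove that

$$A(1+z)\le(1-C(q))^{-1/2}. \tag{5}$$

We may suppose that $A(1+z)>1$. We can then write $A=1/(1+rz)$ with $r<1$. Let $h\in\{1,\dots,n-1\}$ be the number of indices such that $q_i>y$.

*Step 1: the generating function.* Put $g_i(t)=1-q_i+q_it$ and $G(t)=\prod_ig_i(t)=\sum_mf_mt^m$. Write $G=G_-+G_+$, where $G_+$ collects the terms of degree at least $k$. For $t>0$, the tilted parameters $q_i(t)=q_it/g_i(t)$ satisfy

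$$C(q(t))=\frac{G_+(t)}{G(t)},\qquad C_i(q(t))=\frac{C_i\,t^{k-1}g_i(t)}{G(t)},\qquad q_i'(t)=\frac{w_i}{g_i(t)^2}.$$

The chain rule therefore gives the identity of rational functions

$$\Big(\frac{G_+}{G}\Big)'(t)=\frac{t^{k-1}}{G(t)}\sum_i\frac{w_iC_i}{g_i(t)}.$$

At $t_0=-1/z$ we have $g_i(t_0)=(y-q_i)/y$. Hence $G(t_0)$ has sign $(-1)^h$, the above derivative vanishes at $t_0$ by (4), and $t_0G'(t_0)/G(t_0)=k-A$. It follows that

$$t_0G_\pm'(t_0)=(k-A)\,G_\pm(t_0). \tag{6}$$

*Step 2: two expansions.* Let $\sum_m a_mt^m$ and $\sum_m b_mt^m$ be the expansions of $G(t)/(1+zt)^2$ at $0$ and at $\infty$ respectively. Thus $a_m=0$ for $m<0$, and $b_m=0$ for $m>n-2$. For both $c=a$ and $c=b$,

$$\forall m\in\mathbb Z,\qquad f_m=c_m+2zc_{m-1}+z^2c_{m-2}. \tag{7}$$

With $E_c(t)=t^k(2zc_{k-1}+z^2c_{k-2}+z^2c_{k-1}t)$, this yields

$$G_-=(1+zt)^2\sum_{m<k}a_mt^m-E_a,\qquad G_+=(1+zt)^2\sum_{m\ge k}b_mt^m+E_b.$$

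The factor $(1+zt)^2$ has a double zero at $t_0$, so $E_a$ and $E_b$ also satisfy (6). Direct computation gives

$$E_c(t_0)=zt_0^k(c_{k-1}+zc_{k-2}),\qquad t_0E_c'(t_0)=kE_c(t_0)-zt_0^kc_{k-1}.$$

Hence $AE_c(t_0)=zt_0^kc_{k-1}$. Since $G(t_0)=E_b(t_0)-E_a(t_0)$, we conclude that

$$a_{k-2}=ra_{k-1},\qquad b_{k-2}=rb_{k-1},\qquad b_{k-1}-a_{k-1}=\frac{A\,G(t_0)}{z\,t_0^k}. \tag{8}$$

We need the following information on the two sequences. Its proof is in the Appendix.

**Lemma 1.**

1. *For $0\le m\le h-1$, we have $a_m>0$ and $a_m^2\ge a_{m-1}a_{m+1}$. Moreover $a_h+za_{h-1}>0$.*
2. *For $h-1\le m\le n-2$, we have $b_m>0$ and $b_m^2\ge b_{m-1}b_{m+1}$.*

In particular $b_{n-2}>0=b_{n-1}$, so (8) forces $k\le n-1$.

*Step 3: the lower tail.* We claim that $f_{k-2}\le rf_{k-1}$. By (7), it suffices that one of the two sequences satisfies $c_{m-1}\le rc_m$ for $m=k-1,k-2,k-3$.

- If $h\ge k$, then $a_0,\dots,a_{k-1}$ are positive and log-concave, and $a_{k-2}/a_{k-1}=r$. So $c=a$ works.
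- If $h=k-1$, then $b_{k-2}$ and $b_{k-1}$ are positive. Hence $r>0$ and $a_{k-1}=a_{k-2}/r>0$. Again $a_0,\dots,a_{k-1}$ are positive and log-concave, and $c=a$ works.
- If $h\le k-2$, then $b_{k-3},b_{k-2},b_{k-1}$ are positive. Lemma 1 at $m=k-2$ and $m=k-3$ shows that $c=b$ works.

This proves the claim, and in particular $r\ge0$. By the log-concavity of $(f_m)$,

$$1-C(q)=\sum_{m<k}f_m\le\frac{f_{k-1}}{1-r}. \tag{9}$$

*Step 4: the upper tail.* We claim that there is $\beta>0$ such that

$$f_{k-1}\le(1+rz)^2\beta,\qquad f_k\ge(2z+rz^2)\beta,\qquad f_{k+1}\ge z^2\beta. \tag{10}$$

By (7) and (8), the first inequality holds with $\beta=c_{k-1}$ when $c_{k-1}>0$ and $c_{k-2}^2\ge c_{k-3}c_{k-1}$. The other two hold with $\beta=c_{k-1}$ when $c_k\ge0$ and $c_{k+1}+2zc_k\ge0$. By Lemma 1, all these conditions are met by $c=a$ if $h\ge k+1$, and by $c=b$ if $h\le k-1$.

If $h=k$, the first inequality holds with $\beta=a_{k-1}$ and the other two with $\beta=b_{k-1}$. In this case $G(t_0)$ and $t_0^k$ have the same sign, so $b_{k-1}>a_{k-1}$ by (8). Thus $\beta=a_{k-1}$ works for all three.

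Finally, $C(q)\ge f_k+f_{k+1}$, and (9) and (10) give

$$\frac1{1-C(q)}=1+\frac{C(q)}{1-C(q)}\ge1+\frac{(1-r)\big(2z+(1+r)z^2\big)}{(1+rz)^2}=\frac{(1+z)^2}{(1+rz)^2}.$$

This is (5). □

### 2.3 The convexity theorem

**Theorem 1.** *Let $1\le k\le n$, $\eta\in(0,1)$ and $s>0$. If $s\ge(1-\eta)^{-1/2}$, the set*

$$\big\{(q_1^s,\dots,q_n^s);\ q\in[0,1]^n,\ C(q)\ge\eta\big\}$$

*is convex. If $k<n$ and $s<(1-\eta)^{-1/2}$, it is not convex.*

*Proof.* Let $u(t)$, $0\le t\le1$, be the segment joining two distinct points of the set, and put $q_i(t)=u_i(t)^{1/s}$. We remove the coordinates that are identically $0$ or identically $1$. Either $C$ becomes constant, or we get the same problem for other values of $n$ and $k$. So we may assume that $q(t)\in(0,1)^n$ for $0<t<1$. With $v=q'(t)\neq0$, we have $q_i''=-(s-1)v_i^2/q_i$, and therefore

$$\frac{d^2}{dt^2}C(q(t))=\mathcal B(v,v)-(s-1)\langle v,v\rangle. \tag{11}$$

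Suppose that the minimum of $C(q(t))$ is smaller than $\eta$. It is attained at an interior point, where $v\in T$ and $(1-C)^{-1/2}<s$. By Proposition 2, the second derivative (11) is negative there, which is impossible. This proves convexity.

For the converse, set $k-1$ coordinates to $1$ and $n-k-1$ coordinates to $0$. This reduces the question to $n=2$, $k=1$. Take $q=(\tau,\tau)$, with $\tau$ as in (2), and $v=(1,-1)\in T$. Then $C(q)=\eta$, and (11) equals $2-2(s-1)(1-\tau)/\tau$. This is positive when $s<1/(1-\tau)=(1-\eta)^{-1/2}$. So $(\tau^s,\tau^s)$ is the midpoint of two points at which $C>\eta$. Lowering both points slightly gives two points of the set whose midpoint is outside it. □

From now on, $s=(1-\eta)^{-1/2}$. Suppose that $q^*\in(0,1)^n$ and $C(q)\ge C(q^*)=\eta$. Differentiating $C$ at the start of the segment from $(q^*)^s$ to $q^s$ gives

$$\sum_iC_i(q^*)\,q_i^*\,\big((q_i/q_i^*)^s-1\big)\ge0. \tag{12}$$

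## 3 Overlapping regions in a binary image

### 3.1 A contrario framework and notations

Let $I^0\in\{0,1\}^\Omega$ be an image with $N$ pixels. Under the background model $U$, the pixels are independent and equal to $1$ with probability $p\in(0,1)$. Let $R_1,\dots,R_m$ be arbitrary subsets of $\Omega$. The variable $K_j$ counts the ones in $R_j$, and $k_j\ge1$ is its value on $I^0$.

A product law is described by a vector $q\in[0,1]^\Omega$. We put $C^j(q)=\mathbb P_q[K_j\ge k_j]$ and $C^j_x=\partial C^j/\partial q_x$. For $x\in R_j$, the number $C^j_x$ is the probability that the other pixels of $R_j$ contain exactly $k_j-1$ ones. It is zero for $x\notin R_j$. We also write

$$d(q\|p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p},\qquad \ell(q)=\log\frac q{1-q}.$$

**Definition 1.** *A vector $q$ is feasible if $C^j(q)\ge\eta$ for all $j$. A maximum entropy model of level $\eta$ is a feasible vector that minimizes $D(q)=\sum_{x}d(q_x\|p)$.*

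With these notations, (2) reads $\ell(p_c)=\ell(\tau)-1/\tau$. In particular $p_c<\tau$, and $p_c$ increases with $\eta$.

### 3.2 Above the critical density

**Theorem 2.** *Let $\eta\in(0,1)$ and $p\ge p_c(\eta)$. For every image and every family of regions, the following properties hold.*

1. *There is a unique maximum entropy model $q^*$. It belongs to $[p,1)^\Omega$, and $D$ has no other local minimum on the feasible set.*

2. *The vector $q^*$ is the only feasible $q\in(0,1)^\Omega$ for which there are numbers $\mu_j\ge0$, equal to zero when $C^j(q)>\eta$, such that*
$$\forall x\in\Omega,\qquad \ell(q_x)=\ell(p)+\sum_{j=1}^m\mu_j\,C^j_x(q). \tag{13}$$

3. *Fix a rational $p$. Given the image, the regions, and rational numbers $\eta$ (with $p_c(\eta)\le p$) and $\delta>0$, one can compute a feasible rational $q$ with $D(q)\le D(q^*)+\delta$, in time polynomial in the bit size of these data.*

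*Proof.* Put $u_x=q_x^s$. By Theorem 1, the feasible set is convex in these coordinates. It is also compact and nonempty. The objective becomes $\sum_x\varphi(u_x)$, with $\varphi(u)=d(u^{1/s}\|p)$. Since $s-1=\tau/(1-\tau)$, the second derivative $\varphi''(q^s)$ is a positive multiple of

$$\frac{1-\tau}{\tau(1-q)}-\ell(q)+\ell(p).$$

The derivative of this expression is $(q-\tau)/(\tau q(1-q)^2)$. It therefore has a strict minimum at $q=\tau$, equal to $\ell(p)-\ell(p_c)\ge0$. Thus $\varphi$ is strictly convex, and there is exactly one local minimum $q^*$.

Raising a coordinate preserves feasibility, so $q_x^*\ge p$. The feasible set meets $(0,1)^\Omega$. If some $q_x^*$ were equal to $1$, the objective would have derivative $-\infty$ along the segment from $u^*$ to such a point. This proves the first statement.

At $q^*$, the direction $(1,\dots,1)$ strictly increases every $C^j$ to first order. The Karush-Kuhn-Tucker conditions therefore hold, and they are (13). Conversely, let $\bar q$ satisfy the conditions of the second statement, and let $q$ be feasible. By (12),

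$$\sum_x\varphi'(\bar u_x)(u_x-\bar u_x)=\frac1s\sum_j\mu_j\sum_xC^j_x(\bar q)\,\bar q_x\big((q_x/\bar q_x)^s-1\big)\ge0.$$

The convexity of $\varphi$ gives $D(q)\ge D(\bar q)$, so $\bar q=q^*$.

For the third statement we use a consequence of the ellipsoid method [11, Section 4.3]. Suppose that a convex body is given by an inscribed ball, a circumscribed ball and a weak membership oracle. Then, for a given linear function and accuracy $\delta'$, one can find in oracle-polynomial time a point within $\delta'$ of the body whose value exceeds the minimum over the body by at most $\delta'$.

Let $\gamma:[0,1]\to[p,1]$ be the inverse of the increasing convex function $q\mapsto d(q\|p)/\log(1/p)$. Then $\gamma(c)\ge c$, and $\gamma^s$ is concave because $\varphi$ is convex. Since raising coordinates preserves feasibility, Theorem 1 shows that

$$\mathcal K=\{c\in[0,1]^\Omega;\ (\gamma(c_x))_x\text{ is feasible}\}$$

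is convex. By a union bound, it contains the cube $[1-(1-\eta)/N,1]^\Omega$. On $\mathcal K$, the objective is the linear function $\log(1/p)\sum_xc_x$.

Given a rational $c\in[0,1]^\Omega$ and $\delta'>0$, bisection yields rational numbers $q_x\ge p$ with $c_x\le\gamma^{-1}(q_x)\le c_x+\delta'$. The values $C^j(q)$ are computed exactly by successive convolutions. If $q$ is feasible, then $c$ is within $\delta'\sqrt N$ of $\mathcal K$. Otherwise $c\notin\mathcal K$. This is a polynomial-time weak membership oracle.

We apply the quoted result, add $\delta'$ to every coordinate of the output, and truncate to $[0,1]$. This gives a point of $\mathcal K$, which we convert into a feasible rational $q$ as above. The total loss is $O(N\delta')$. □

At the median level,

$$p_c(1/2)=\Big(1+(1+\sqrt2)\,e^{2+\sqrt2}\Big)^{-1}\approx0.01345.$$

For a single region, uniqueness forces $q^*$ to be constant on that region. This contains the conjecture made after Lemma 3 of [5], in the range $p\ge p_c(\eta)$. The weaker hypothesis $p>1/(1+e^{n+1})$ of that lemma does not suffice. Indeed, for $k=1$, $\eta=1/2$ and $p=e^{-n}$, the constant vector costs $(\log2+o(1))n$, whereas raising one pixel to $1/2$ costs $(1/2+o(1))n$.

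### 3.3 Below the critical density

We now show that $p_c$ is a threshold of the problem itself, and does not come from our choice of coordinates.

**Theorem 3.** *Fix $\eta\in(0,1)$, $0<p<p_c(\eta)$ and $\varepsilon>0$. The maximum entropy model need not be unique. Moreover, there is $\delta>0$ such that it is NP-hard to approximate the minimum of $D$ within a factor $1+\delta$. The hardness persists when all $m$ regions are $\varepsilon$-meaningful against $U$, with $N_{tests}=m$.*

*Proof.* In this proof we use the coordinate $u=-\log(1-q)\in[0,\infty]$. Put

$$g(u)=d(1-e^{-u}\|p),\qquad u_p=-\log(1-p),\qquad \kappa=-\log(1-\tau).$$

The function $g$ decreases on $[0,u_p]$ and increases strictly on $[u_p,\infty]$, and $u_p<\kappa$. A region of two pixels with threshold $1$ imposes $u+u'\ge2\kappa$. We call this a pair constraint.

**Lemma 2.** *On the compact set $Z=\{(u,u')\in[u_p,\infty]^2;\ u+u'\ge2\kappa\}$, the function $g(u)+g(u')$ has exactly two minimizers, $(u_-,u_+)$ and $(u_+,u_-)$. They satisfy $u_p<u_-<\kappa<u_+$ and $u_-+u_+=2\kappa$.*

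*Proof.* By monotonicity, a minimizer lies on the line $u+u'=2\kappa$. We have

$$g'(u)=e^{-u}\Big(u-\ell(p)-\sum_{i\ge1}\frac{e^{-iu}}i\Big).$$

For $0<t<\kappa$, the derivative of $g(\kappa+t)+g(\kappa-t)$ is therefore

$$2e^{-\kappa}\sinh t\,\Big[\ell(p)-\kappa+t\coth t+\sum_{i\ge1}\frac{e^{-i\kappa}}i\,\frac{\sinh((i+1)t)}{\sinh t}\Big].$$

The bracket is strictly increasing and tends to $+\infty$ as $t\to\kappa$. Its limit at $0$ is

$$\ell(p)+\log(1-\tau)+\frac1\tau-\log\tau=\ell(p)-\ell(p_c)<0.$$

So it has a single zero $t_1$, and the minimum on $[0,\kappa]$ is attained only there. Put $u_\pm=\kappa\pm t_1$. Since $g'(u_-)=g'(u_+)>0$, we have $u_->u_p$. □

This already proves non-uniqueness. For hardness we use a standard consequence of the PCP theorem (see [12]). There is $\alpha_0>0$ such that it is NP-hard to estimate the size $\mathrm{vc}$ of a smallest vertex cover of a graph $(V,E)$ with additive error $\alpha_0|V|$.

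Put $\alpha=\alpha_0/2$, $\Gamma=g(u_-)+g(u_+)$ and $\Delta=g(u_+)-g(u_-)>0$. There is an integer $M\ge1$, depending only on $p$, $\eta$ and $\alpha$, such that

$$\forall(u,u')\in Z,\qquad(M+1)g(u)+Mg(u')\ge M\Gamma+g(u_-)+\Delta\,(\mathbb 1_{u\ge\kappa}-\alpha). \tag{14}$$

Indeed, by continuity (14) holds for every $M$ in a neighbourhood of the two minimizers. Outside this neighbourhood, $g(u)+g(u')-\Gamma$ is bounded below by a positive constant.

For each vertex $v$, create a block $X_v$ of $M+1$ pixels and a block $X'_v$ of $M$ pixels. Impose a pair constraint on every element of $X_v\times X'_v$, and on every element of $X_v\times X_w$ when $vw\in E$. Let $D_1$ be the minimum of $D$ under these constraints. We claim that

$$\Delta\,(\mathrm{vc}-\alpha|V|)\le D_1-|V|\big(M\Gamma+g(u_-)\big)\le\Delta\,\mathrm{vc}. \tag{15}$$

For the upper bound, give $(X_v,X_v')$ the values $(u_+,u_-)$ when $v$ belongs to a smallest cover, and $(u_-,u_+)$ otherwise. For the lower bound, take an optimal solution, whose coordinates are all at least $u_p$. Let $u_v$ and $u'_v$ be its minima on $X_v$ and $X'_v$. Then $(u_v,u'_v)\in Z$, and $\{v;\ u_v\ge\kappa\}$ is a vertex cover. Summing (14) over $v$ proves the claim.

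It remains to realize these constraints by meaningful regions of an image. Add a single block $B$ of $b$ new pixels. Let $I^0$ equal $1$ everywhere except at one pixel of $B$. Replace each pair $\{x,x'\}$ by the region $\{x,x'\}\cup B$, whose observed count is $b+1$. Its number of false alarms is at most $m(b+2)p^{b+1}$, which is below $\varepsilon$ for some $b=O(\log|V|)$.

A count of at least $b+1$ in this region implies that $x$ or $x'$ equals $1$. The converse holds almost surely when $q=1$ on $B$. The new minimum thus lies between $D_1$ and $D_1+b\log(1/p)$, and it is $O(|V|)$. By (15), approximating it within a factor $1+\delta$ determines $\mathrm{vc}$ with error at most $(\alpha+O(\delta))|V|+O(\log|V|)$. For small $\delta$ and large $|V|$, this is less than $\alpha_0|V|$. □

For example, $p_c(3/4)=1/(1+e^2)<1/8<p_c(4/5)$. At density $p=1/8$, the problem is therefore polynomial when each detection must be reproduced with probability $3/4$, and NP-hard when this probability is $4/5$.

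## 4 Crossing line segments and combined detectors

### 4.1 Framework and notations

Each pixel now takes its value in a probability space $(S,\nu)$, and $U=\nu^{\otimes\Omega}$. The region $R_j$ tests its own feature $F_j\subset S$, with $0<\nu(F_j)\le1/2$. The variable $K_j$ counts the pixels of $R_j$ whose value is in $F_j$, and $k_j\ge1$ is its value on the observed field $\theta^0$.

For the LSD, $S$ is the circle and $F_j$ is the arc of half-width $p\pi$ around the direction of the rectangle $R_j$. Several detectors can be combined by taking for $S$ a product space, for instance orientation and grey level.

For a product law $P=\otimes_xP_x$, the probability $\mathbb P_P[K_j\ge k_j]$ is a Poisson binomial tail $C^j$ in the variables $q_{xj}=P_x(F_j)$, $x\in R_j$. We again denote its partial derivatives by $C^j_x$, with $C^j_x=0$ for $x\notin R_j$. Define

$$J_x=\bigcap\{F_j;\ x\in R_j,\ \theta^0(x)\in F_j\},\qquad \mathcal H=\sum_{x\in\Omega}\log\frac1{\nu(J_x)},$$

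where an empty intersection is $S$. Thus $\mathcal H$ is the cost of forcing each pixel to keep all the features for which it was counted.

### 4.2 The enriched noise model

**Theorem 4.** *Assume that $\eta>0$ and $\eta\mathcal H\le1/8$. Then Problem (1) has a unique solution $P^*$. It is the only feasible product law whose marginals satisfy*

$$\frac{dP^*_x}{d\nu}=\frac1{Z_x}\exp\Big(\sum_{j}\mu_j\,C^j_x(P^*)\,\mathbb 1_{F_j}\Big) \tag{16}$$

*for normalizing constants $Z_x$ and numbers $\mu_j\ge0$ that vanish when $C^j(P^*)>\eta$. Moreover, every feasible product law $P$ satisfies*

$$D(P\|U)\ge D(P^*\|U)+\tfrac12D(P\|P^*). \tag{17}$$

For the model $P_0$ of [5], we have $\eta=\varepsilon/N_{tests}$. With $\varepsilon\le1$ and $N_{tests}\ge N^{5/2}$, the hypothesis holds as soon as every $J_x$ has measure at least $\exp(-N^{3/2}/8)$. There is no restriction on the number of rectangles or on the size of their intersections.

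*Proof.* We have $\mathcal H\ge k_j\log(1/\nu(F_j))\ge k_j\log2$. Hence

$$k_j\eta\le\tfrac15,\qquad \nu(F_j)\ge e^{-\mathcal H},\qquad s-1\le\eta,$$

where the last inequality follows from $\eta\le1/5$. We start with an estimate in the notations of Section 2.

**Lemma 3.** *Let $q\in[0,1]^n$ satisfy $C(q)=\eta$, with $0<k\eta\le1/5$. For every set $W$ of $k$ indices,*

$$\sum_iC_i\,(\mathbb 1_{i\in W}-q_i)\ge\tfrac12\max_iC_i>0.$$

*Proof.* Put $\bar C=\max_iC_i$ and $\delta_i=C_i-\mathbb P[K^i=k-2]$. Since $0<C(q)<1$, we have $\sum_iq_iC_i=kf_k>0$, so $\bar C>0$. If $\delta_i>0$, log-concavity gives $1-\eta\le\mathbb P[K^i\le k-1]\le C_i^2/\delta_i$. In all cases, therefore, $\delta_i\le\bar C\,C_i/(1-\eta)$.

We have $C_i=f_{k-1}+q_i\delta_i$ and $\sum_iq_i(C_i-\delta_i)=(k-1)f_{k-1}$. If $i_0$ is such that $C_{i_0}=\bar C$, these identities give

$$\sum_iC_i(\mathbb 1_{i\in W}-q_i)=f_{k-1}-\sum_{i\notin W}q_i\delta_i=\bar C-q_{i_0}\delta_{i_0}-\sum_{i\notin W}q_i\delta_i.$$

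Now $q_{i_0}C_{i_0}\le f_k\le\eta$ and $\sum_iq_iC_i\le k\eta$. The last expression is thus at least $\bar C\,\big(1-(k+1)\eta/(1-\eta)\big)\ge\bar C/2$. □

We first show that some minimizer satisfies (16). Averaging the density of $P_x$ on the atoms of the finite algebra generated by the $F_j$ preserves the constraints and does not increase $D(P\|U)$. The problem is thereby reduced to a product of simplices, indexed by the atoms of positive measure. The law $\otimes_x\nu(\cdot\,|J_x)$ is feasible, so a minimizer exists.

Move each marginal of this minimizer linearly toward $\nu(\cdot\,|J_x)$. By Lemma 3, with $W=\{x\in R_j;\ \theta^0(x)\in F_j\}$, every active constraint has a positive derivative in this direction. This remains true when the targets are mixed with a small multiple of $\nu$. No atom can then have zero mass, since the objective would have derivative $-\infty$ in a feasible direction. The same direction provides the constraint qualification for the Karush-Kuhn-Tucker conditions, which are (16).

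It remains to prove (17) for any feasible $P^*$ satisfying (16). This gives both uniqueness statements. Put $\lambda_{xj}=\mu_jC^j_x(P^*)$ and $q^*_{xj}=P^*_x(F_j)$. Integrating over $J_x$ for the first inequality, and using $D(P^*_x\|\nu)\ge0$ for the second, we get

$$\log\nu(J_x)+\sum_j\lambda_{xj}\mathbb 1_{F_j}(\theta^0(x))\le\log Z_x\le\sum_j\lambda_{xj}q^*_{xj}.$$

Summing over $x$ and applying Lemma 3 to each active constraint yields

$$\sum_j\max_x\lambda_{xj}\le2\sum_{x,j}\lambda_{xj}\big(\mathbb 1_{F_j}(\theta^0(x))-q^*_{xj}\big)\le2\mathcal H. \tag{18}$$

The densities (16) are therefore at least $e^{-2\mathcal H}$, and $e^{-3\mathcal H}\le q^*_{xj}<1$.

Let $P$ be a feasible product law, and put

$$\psi_{xj}(q)=\frac{q^*_{xj}}s\big((q/q^*_{xj})^s-1\big)-(q-q^*_{xj}).$$

By (16), and then by (12),

$$D(P\|U)-D(P^*\|U)=D(P\|P^*)+\sum_{x,j}\lambda_{xj}(q_{xj}-q^*_{xj})\ge D(P\|P^*)-\sum_{x,j}\lambda_{xj}\psi_{xj}(q_{xj}).$$

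The function $\psi_{xj}$ and its derivative vanish at $q^*_{xj}$, and

$$\psi_{xj}''(q)=(s-1)\,q^{s-2}(q^*_{xj})^{1-s}\le\frac{\eta\,e^{3\eta\mathcal H}}{q(1-q)}.$$

Integrating twice, and then using the data processing inequality, gives

$$\psi_{xj}(q_{xj})\le\eta e^{3/8}\,d(q_{xj}\|q^*_{xj})\le\eta e^{3/8}\,D(P_x\|P_x^*).$$

By (18), the sum that is subtracted above is at most $2\eta\mathcal He^{3/8}D(P\|P^*)\le\frac12D(P\|P^*)$. This proves (17). □

### 4.3 The generative model

At the median level, two different features can compete for the same pixels, and Theorem 2 does not extend.

**Proposition 3.** *Let $0<p<1/4$ and $\eta=1/2$. Consider two perpendicular rectangles that share two pixels and have $n$ further pixels each. Suppose that in $\theta^0$ every unshared pixel is aligned with its rectangle, and that one shared pixel is aligned with each rectangle. For all large $n$, Problem (1) has more than one solution.*

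*Proof.* The two arcs are disjoint, and $k_1=k_2=n+1$. A solution exists by the compactness argument above. If it is unique, it is invariant under the symmetries of the problem. These include the exchange of the shared pixels, the permutations of the unshared pixels of a rectangle, and the exchange of the two rectangles together with their arcs.

Each shared pixel is then aligned with a given rectangle with probability at most $1/2$. All unshared pixels are aligned with a common probability $1-t_n/n$. The constraint implies

$$\tfrac34(1-t_n/n)^n+\tfrac14\,t_n(1-t_n/n)^{n-1}\ge\tfrac12.$$

Suppose that this happens for infinitely many $n$. Then $t_n$ is bounded, and each of its limit points satisfies $(3+t)e^{-t}\ge2$. Hence $\limsup t_n<\log2$. Uniformly for bounded $t\ge0$,

$$n\,d(1-t/n\,\|\,p)=n\log(1/p)-t\log n+O(1).$$

The solution therefore costs at least $2n\log(1/p)-2t_n\log n-O(1)$.

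Now give one shared pixel to each rectangle, by making it uniform on the corresponding arc. The constraints are met when the other pixels are aligned with probability $2^{-1/n}=1-t'_n/n$, where $t'_n\to\log2$. This costs $2n\log(1/p)-2t'_n\log n+O(1)$, which is smaller for large $n$. This is a contradiction. □

## 5 Discussion, conclusion and future work

For binary images, disjointness of the regions is not needed when $p\ge p_c(\eta)$: the independent maximum entropy model is unique and computable for every pattern of overlaps. Below this density, uniqueness fails in general, and so does polynomial-time computation unless P = NP. Theorem 1 also applies outside image analysis. It makes convex any allocation problem with overlapping $k$-out-of-$n$ reliability requirements of level at most $\eta$, provided that the cost is convex in the variables $q_i^s$.

Several questions are not settled here.

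- The regions used in Theorem 3 are general sets of pixels. We do not know whether the threshold is the same for rectangles or discs.
- For crossing segments at $\eta=1/2$, we have shown non-uniqueness, but we have not determined the complexity of the problem.
- As in Definition 3 of [5], each detection is constrained separately and new detections are not forbidden. Forbidding them requires upper bounds on tails, which are not convex in the coordinates of Theorem 1.

## Appendix A

**Proof of Lemma 1**

Put $z_i=q_i/(1-q_i)$, and number the indices so that $z_1,\dots,z_h>z$. Up to a positive factor, $\sum_m a_mt^m$ equals $\prod_i(1+z_it)/(1+zt)^2$.

Say that a power series $\sum_{m\ge0}c_mt^m$ has property $(L_l)$ if $c_0,\dots,c_{l-1}$ are positive and the ratios $\rho_m=c_m/c_{m-1}$ satisfy

$$\rho_1\ge\rho_2\ge\dots\ge\rho_l>-z.$$

The first statement of the lemma says that $(a_m)$ has property $(L_h)$.

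Multiplication by $1+\zeta t$, with $\zeta>0$, preserves $(L_l)$. Indeed, the new coefficients $\tilde c_m=c_m+\zeta c_{m-1}$ are positive for $0\le m\le l-1$. The new ratios satisfy $\tilde\rho_1=\rho_1+\zeta$, and for $2\le m\le l$ the ratio $\tilde\rho_m$ is a weighted mean of $\rho_m$ and $\rho_{m-1}$. Hence

$$\tilde\rho_1\ge\rho_1\ge\tilde\rho_2\ge\dots\ge\tilde\rho_l\ge\rho_l. \tag{19}$$

We now show by induction on $l\le h$ that $\prod_{i\le l}(1+z_it)/(1+zt)^2$ has property $(L_l)$. For $l=1$, we have $c_0=1$ and $\rho_1=z_1-2z>-z$. Assume the property for some $l<h$, and multiply by $1+\zeta t$ with $\zeta=z_{l+1}>z$. Put $e=c_l+zc_{l-1}>0$. The numerator has degree $l$, so $c_{l+1}+2zc_l+z^2c_{l-1}=0$. It follows that

$$\tilde c_l>e>0,\qquad \tilde c_l\,c_l-\tilde c_{l+1}\,c_{l-1}=e^2,\qquad \tilde c_{l+1}+z\tilde c_l=(\zeta-z)e>0.$$

Thus $\rho_l\ge\tilde\rho_{l+1}>-z$. Together with (19), this is $(L_{l+1})$. Once $l=h$ is reached, multiplication by the remaining $n-h$ factors preserves $(L_h)$. This proves the first statement.

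For the second statement, replace $t$ by $1/t$ in the expansion at infinity:

$$\sum_{m\ge0}b_{n-2-m}\,t^m=\frac{\prod_iq_i}{z^2}\cdot\frac{\prod_i(1+t/z_i)}{(1+t/z)^2}.$$

Exactly $n-h\ge1$ of the numbers $1/z_i$ exceed $1/z$. The first statement, applied to this series, gives positivity and the log-concavity inequality for $0\le m\le n-h-1$. These values of $m$ correspond to the indices $h-1,\dots,n-2$ of the sequence $b$. □
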